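\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\SG}{\textup{SG}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\BLS}{\mathcal{R}_{\textup{BLS}}}
\DeclareMathOperator{\patch}{patch}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A Short Proof of the Base Linear Scaled Graph Bound for Reset Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this letter, we give a short, self-contained proof of a theorem of de Groot, Heemels, and van den Eijnden. The theorem concerns time-regularized reset systems with a Hurwitz flow matrix and a reset map that satisfies a family of matrix inequalities. It places their soft and hard scaled graphs inside the closed scaled graph of the base linear system, with its holes filled in. The proof rests on one observation: if two quadratic storage functions exclude the same point from the scaled graph and one is nonnegative, then so is the other. Nonnegativity therefore spreads from infinity by connectedness. No frequency-domain argument is used, and the original assumptions of normality and controllability are not needed.
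\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{eset} controllers are linear filters whose state jumps when a triggering condition is met. Their analysis is much easier when it can be reduced to the base linear system (BLS), the linear time-invariant (LTI) filter that remains once the jumps are removed. For passivity, such a reduction was obtained in \cite{Carrasco10}. Scaled graphs (SGs) \cite{Ryu22,Chaffey23,Chen25} record gain and phase together as a subset of the complex plane, and for reset systems they can be bounded through linear matrix inequalities (LMIs) \cite{Eijnden24,Groot25}. On this basis, de Groot, Heemels, and van den Eijnden \cite[Theorem~2]{Groot26} showed that the SG of a reset system lies in the filled, or \emph{patched}, SG of its BLS. They assume a stable, normal, controllable BLS and a condition on the reset map.

The difficulty in this theorem is a sign. Each point outside the closed SG of the BLS is excluded by a quadratic storage function, but the condition on the reset map covers only nonnegative ones. The proof in \cite{Groot26} starts from an exact LMI description of the SG of a normal, controllable system \cite{Groot25}. It treats disks and exteriors of disks separately, and splits the latter by the position of their center. The sign is then examined with a Schur complement, the generalized Nyquist criterion, and an eigenvector argument. Finally, the patched SG is assembled from three regions.

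Related sign questions arise when soft and hard SGs are compared. For causal, stable systems, soft and hard containment agree for disks with the origin in their interior \cite{Baron26}, but that result does not cover exteriors of disks. Exact descriptions of both SGs of a square LTI system, without normality, are given in \cite{Nauta25,Krebbekx25}. There, the exterior of a disk calls for a minimum-phase test at its center. To our knowledge, the proof in \cite{Groot26} is so far the only one for reset systems.

We make two contributions. First, we settle the sign by a single argument that does not distinguish disks from their exteriors and locates no poles or zeros. Whether a storage function is nonnegative depends only on the point it excludes (Lemma~\ref{lem:sign}), so the answer is locally constant outside the closed SG. It is affirmative near infinity, and hence everywhere outside the patched SG. Second, we obtain the theorem without normality or controllability. The whole proof consists of Lemmas~\ref{lem:exist} and~\ref{lem:sign} and the Appendix. It invokes no earlier result on SGs, and does not invoke the Kalman--Yakubovich--Popov lemma either.

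Several ingredients are known, and are reproved here in a few lines. Lemma~\ref{lem:exist} combines the convexity of linear SGs \cite{Pates21,Chaffey23}, for which we use the time-shift argument of Megretski and Treil \cite{Megretski93}, with Willems' construction of a storage function as an optimal cost \cite{Willems71}. Jumps are handled as in \cite{Carrasco10,Eijnden24,Groot25}. Testing a storage function along a feedback that makes the supply negative is a classical device \cite{Hill76}, and our use of connectedness is akin to the homotopy in \cite{Megretski97}.

\section{Background and preliminaries}
We write $|\cdot|$ for the Euclidean norm, $x^*$ for the conjugate transpose, and $\mathbb{S}^m$ for the real symmetric $m\times m$ matrices. For compact $K\subset\mathbb{C}$, the open set $\mathbb{C}\setminus K$ has exactly one unbounded connected component, denoted $(K^c)_\infty$.

\subsection{Signal spaces and systems}
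For signals $u,y:[0,\infty)\to\mathbb{R}^n$ and $T\in(0,\infty]$, let $\langle u,y\rangle_T=\int_0^T u^\top y\,dt$ and $\|u\|_T^2=\langle u,u\rangle_T$. The index is dropped when $T=\infty$. The space $\mathcal{L}_2^n$ consists of the signals with $\|u\|<\infty$, and $\mathcal{L}_{2e}^n$ of those with $\|u\|_T<\infty$ for all finite $T$. A system $H$ is a possibly multi-valued map on $\mathcal{L}_{2e}^n$. It is \emph{bounded} if, for some $\gamma$, we have $\|y\|\le\gamma\|u\|$ whenever $u\in\mathcal{L}_2^n$ and $y\in H(u)$. The least such $\gamma$ is $\|H\|$.

Our LTI systems have the form
\begin{equation}\label{eq:LTI}
\G:\quad \dot x=Ax+Bu,\quad y=Cx+Du,
\end{equation}
with $x(t)\in\mathbb{R}^m$, $u(t),y(t)\in\mathbb{R}^n$, and $x(0)=0$ unless stated otherwise. If $A$ is Hurwitz, then $\G$ is bounded, and $x(t)\to0$ for every initial state and every square-integrable input.

\subsection{Scaled graphs}
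When $\|u\|_T\neq0$, the \emph{points of $(u,y)$ at horizon $T$} are the conjugate numbers $w,\bar w$ determined by
\begin{equation}\label{eq:points}
\re w=\frac{\langle u,y\rangle_T}{\|u\|_T^2},\qquad |w|=\frac{\|y\|_T}{\|u\|_T}.
\end{equation}
Their modulus is the gain from $u$ to $y$, and their argument is, up to sign, the angle between the two signals.

\begin{definition}
The \emph{soft scaled graph} $\SG(H)$ of a bounded system $H$ is the set of points at horizon $\infty$ of all pairs $u\in\mathcal{L}_2^n$, $y\in H(u)$. The \emph{hard scaled graph} $\SG_e(H)$ of a system $H$ is the set of points at finite horizons of all pairs $u\in\mathcal{L}_{2e}^n$, $y\in H(u)$.
\end{definition}

The closure of $\SG(H)$ is written $\overline{\SG}(H)$. One may also assign the point $0$ to the pair $u=y=0$, as in \cite{Groot26}. This adds $0$ to both sides of the inclusions in Theorem~\ref{th:main}, which therefore hold under that convention too.

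\section{SGs and reset systems}

\subsection{Reset systems}
As in \cite{Groot26}, a time-regularized reset system is given by
\begin{equation}\label{eq:reset}
\mathcal{R}:\begin{cases}
\dot x=Ax+Bu,\ \dot\tau=1, & q^\top Mq\ge0\text{ or }\tau\le\delta,\\
x^+=Rx,\ \tau^+=0, & q^\top Mq\le0\text{ and }\tau\ge\delta,\\
y=Cx+Du,
\end{cases}
\end{equation}
where $q=[x^\top,u^\top]^\top$, $M\in\mathbb{S}^{m+n}$, $R\in\mathbb{R}^{m\times m}$, $\delta>0$, $x(0)=0$, and $\tau(0)=0$. The timer $\tau$ permits only finitely many resets in a bounded interval. Between resets, $x$ is absolutely continuous and obeys the differential equation almost everywhere. The BLS, written $\BLS$, is the system \eqref{eq:LTI} with the same $(A,B,C,D)$.

\subsection{Certificates for LTI systems}
We use the multipliers of \cite{Groot25,Groot26},
\begin{equation}\label{eq:Pi}
\Pi=\Pi(\sigma,\lambda,r)=\sigma\begin{bmatrix}1&-\lambda\\-\lambda&\lambda^2-r^2\end{bmatrix},
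\end{equation}
with $\sigma=\pm1$, $\lambda\in\mathbb{R}$, and $r>0$. Each defines a function on $\mathbb{C}$ and a supply rate,
\begin{equation}\label{eq:supply}
\begin{aligned}
\pi(w)&=\sigma\big(|w-\lambda|^2-r^2\big),\\
s(u,y)&=\sigma\big(|y-\lambda u|^2-r^2|u|^2\big).
\end{aligned}
\end{equation}
Expanding the squares shows that the points \eqref{eq:points} satisfy
\begin{equation}\label{eq:link}
\int_0^T s(u,y)\,dt=\pi(w)\,\|u\|_T^2 .
\end{equation}
The associated LMI in $P\in\mathbb{S}^m$ is
\begin{equation}\label{eq:LMI}
\begin{bmatrix}A^\top P+PA&PB\\B^\top P&0\end{bmatrix}\preceq
\begin{bmatrix}C&D\\0&I_n\end{bmatrix}^{\!\top}\!(\Pi\otimes I_n)\begin{bmatrix}C&D\\0&I_n\end{bmatrix}.
\end{equation}
It says that the storage function $V(x)=x^*Px$ satisfies
\begin{equation}\label{eq:diss}
\dot V:=2\re\big(x^*P(Ax+Bu)\big)\le s(u,Cx+Du)
\end{equation}
for all real $x,u$. Since both sides of \eqref{eq:LMI} are real symmetric, this is equivalent to \eqref{eq:diss} for all complex $x,u$.

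\begin{definition}
A \emph{certificate} for $z\in\mathbb{C}$ is a solution $(\Pi,P)$ of \eqref{eq:LMI}, with $\Pi$ as in \eqref{eq:Pi}, such that $\pi(z)<0$.
\end{definition}

The first lemma provides certificates.

\begin{lemma}\label{lem:exist}
Let $A$ be Hurwitz and $K=\overline{\SG}(\G)$. Every $z\in\mathbb{C}\setminus K$ has a certificate. If $|z|>\|\G\|$, it has one with $P\succeq0$ and $\Pi=\Pi(-1,0,r)$ for some $r>0$.
\end{lemma}

\begin{proof}
\emph{Choice of $\Pi$.} Let $\phi(w)=(\re w,|w|^2)$. The compact set $\phi(K)$ is the closure of the set of pairs
\[
p(u)=\big(\langle u,\G u\rangle,\|\G u\|^2\big)/\|u\|^2,\qquad 0\ne u\in\mathcal{L}_2^n.
\]
The delay $S_T$ by time $T$ is an isometry that commutes with $\G$, and $\langle f,S_Tg\rangle\to0$ as $T\to\infty$ for all $f,g\in\mathcal{L}_2^n$. Hence, for $\|u\|=\|v\|=1$ and $\theta\in[0,1]$,
\[
p\big(\sqrt\theta\,u+\sqrt{1-\theta}\,S_Tv\big)\to\theta p(u)+(1-\theta)p(v),
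\]
so $\phi(K)$ is convex. It does not contain $\phi(z)$, as $K$ is symmetric about the real axis. A separating line gives a real function $\pi(w)=a|w|^2+b\re w+c$ with
\[
\pi(z)<0<\varepsilon:=\min_K\pi .
\]
After a small change of $a$ and a positive scaling, we have $a=\pm1$. Then $\pi$ has the form \eqref{eq:supply}, where $r^2>0$ because $\pi$ takes both signs. If $|z|>\|\G\|$, we choose $\pi(w)=r^2-|w|^2$ with $\|\G\|<r<|z|$.

\emph{Choice of $P$.} Let $J(\xi,u)=\int_0^\infty s(u,y)\,dt$ along \eqref{eq:LTI} with $x(0)=\xi$. As $A$ is Hurwitz, this is a bounded quadratic form on $\mathbb{R}^m\times\mathcal{L}_2^n$, say
\[
J(\xi,u)=J(\xi,0)+2\langle L\xi,u\rangle+\langle u,Nu\rangle
\]
with $N$ self-adjoint. By \eqref{eq:link}, $N\succeq\varepsilon I$. Completing the square shows that
\[
V(\xi):=-\min_uJ(\xi,u)=\langle L\xi,N^{-1}L\xi\rangle-J(\xi,0)
\]
is a quadratic form $\xi^\top P\xi$. Applying a constant input on $[0,h]$, followed by the optimal input from $x(h)$, gives
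\[
-V(\xi)\le\int_0^h s(u,y)\,dt-V(x(h)).
\]
Rearranging, dividing by $h$, and letting $h\downarrow0$ yields \eqref{eq:diss}. For $\pi(w)=r^2-|w|^2$ we also have $V(\xi)\ge-J(\xi,0)\ge0$.
\end{proof}

The second lemma is the key step. It tests all certificates for $z$ on the same trajectories, namely those with $y=zu$.

\begin{lemma}\label{lem:sign}
Let $A$ be Hurwitz, and let $(\Pi_1,P_1)$ and $(\Pi_2,P_2)$ be certificates for the same $z\in\mathbb{C}$. If $P_1\succeq0$, then $P_2\succeq0$.
\end{lemma}

\begin{proof}
If $Du=zu$, then \eqref{eq:diss} at $x=0$ reads $0\le\pi_1(z)|u|^2$, so $u=0$. Thus $zI-D$ is invertible. Start \eqref{eq:LTI} at any state $\xi$ and apply the complex feedback $u=(zI-D)^{-1}Cx$. Then $y=zu$, and \eqref{eq:diss} becomes
\[
\dot V_i\le\pi_i(z)|u|^2\le0,\qquad i=1,2.
\]
Since $V_1\ge0$, we get $\int_0^\infty|u|^2dt\le V_1(\xi)/|\pi_1(z)|$. As $A$ is Hurwitz, $x(t)\to0$. So $V_2(x(t))$ is nonincreasing with limit zero, and $V_2(\xi)\ge0$.
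\end{proof}

\subsection{The bound inherited from the base linear SG}
To state the theorem, we recall how holes are filled in \cite{Groot26}.

\begin{definition}
For compact $K\subset\mathbb{C}$, the set $\patch(K)=\mathbb{C}\setminus(K^c)_\infty$ is the union of $K$ and the bounded components of its complement.
\end{definition}

Let $\mathbf{P}$ be the set of all $P\succeq0$ that solve \eqref{eq:LMI} for some $\Pi$ of the form \eqref{eq:Pi}. This is the set $\mathbf{P}(\BLS,\mathbb{R})$ of \cite{Groot26}.

\begin{theorem}\label{th:main}
Let $\mathcal{R}$ be a reset system \eqref{eq:reset} with $A$ Hurwitz. Assume that every $P\in\mathbf{P}$ admits a $\rho\ge0$ with
\begin{equation}\label{eq:RPR}
\begin{bmatrix}P&0&R^\top P^{1/2}\\0&0&0\\P^{1/2}R&0&0\end{bmatrix}
+\begin{bmatrix}\rho M&0\\0&I_m\end{bmatrix}\succeq0 .
\end{equation}
Then $\mathcal{R}$ is bounded, and
\begin{align*}
\SG(\mathcal{R})&\subseteq\patch(\overline{\SG}(\BLS)),\\
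\SG_e(\mathcal{R})&\subseteq\patch(\overline{\SG}(\BLS)).
\end{align*}
\end{theorem}

The Appendix derives Theorem~\ref{th:main} from the two lemmas. With the extra assumptions that $\BLS$ is normal and $(A,B)$ is controllable, it is \cite[Theorem~2]{Groot26}.

\begin{corollary}\label{cor:alpha}
If $A$ is Hurwitz and $R=\alpha I$ with $\alpha\in[-1,1]$, the conclusions of Theorem~\ref{th:main} hold for all $M$ and all $\delta>0$.
\end{corollary}

\begin{proof}
For $\rho=0$, the quadratic form in \eqref{eq:RPR} at $(x,u,\eta)$ equals $(1-\alpha^2)x^\top Px+|\eta+\alpha P^{1/2}x|^2\ge0$.
\end{proof}

Two remarks relate these statements to \cite{Groot26}.
\begin{enumerate}
\item Corollary~1 and the feedback stability test in Theorem~3 of \cite{Groot26} are stated without normality, but are derived from a theorem that assumes it. Theorem~\ref{th:main} supplies the inclusions they need in that generality.
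\item The proof in \cite{Groot26} aims at an equality: the points that have a certificate with $P\succeq0$ are exactly those outside the patched SG. We show only that every point outside it has one, which is all the theorem requires. The converse can fail, as the second example below shows.
\end{enumerate}

\section{Examples}
Inside a hole of the SG, either sign can occur. First take $\dot x=-x+u$, $y=x$, and $\Pi=\Pi(+1,\frac12,\frac12)$. Then $s(u,y)=x^2-xu=\frac{d}{dt}(-\frac12x^2)$. By \eqref{eq:link}, the soft SG lies on the circle $|w-\frac12|=\frac12$, while any input with $x(T)\ne0$ gives a point of the hard SG strictly inside it. So the patch cannot be omitted from the hard inclusion, even for $R=1$. The pair $(\Pi,-\frac12)$ is a certificate for every point inside the circle. By Lemma~\ref{lem:sign}, none of these points has one with $P\succeq0$.

Next take $A=-I_2$, $B=I_2$, $C=0$, and $D=\operatorname{diag}(1,-1)$. This system is stable, normal, and controllable. Its SG is the unit circle, whose patch is the closed unit disk. Since $|y|=|u|$, the pair $(\Pi(+1,0,1),0)$ is a certificate with $P\succeq0$ for every point of the open unit disk.

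\section{Conclusions}
We gave a short proof that, for a Hurwitz flow matrix and under the reset condition \eqref{eq:RPR}, both scaled graphs of a time-regularized reset system lie in the patched scaled graph of its base linear system. Comparing two storage functions along one trajectory, and then using connectedness, replaces the case analysis and the Nyquist argument of the original proof. Neither normality nor controllability plays a role.

\section*{Appendix: Proof of Theorem~\ref{th:main}}
Let $\G=\BLS$, $K=\overline{\SG}(\G)$, and $\Omega=(K^c)_\infty$. We must show that $\mathcal{R}$ is bounded and that neither of its SGs meets $\Omega$.

\textbf{Step 1: every $z\in\Omega$ has a certificate with $P\succeq0$.}
Let $\Omega_+$ be the set of points of $\Omega$ that have a certificate with $P\succeq0$, and $\Omega_-$ the set of those that have one with $P\not\succeq0$. Both sets are open, because a certificate for $z$ is also one for all nearby points. They cover $\Omega$ by Lemma~\ref{lem:exist} and are disjoint by Lemma~\ref{lem:sign}. By Lemma~\ref{lem:exist}, $\Omega_+$ contains all $z$ of large modulus. Since $\Omega$ is connected, $\Omega_+=\Omega$.

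\textbf{Step 2: these certificates survive the resets.}
Let $z\in\Omega$, and let $(\Pi,P)$ be any certificate for $z$ with $P\succeq0$. Then $P\in\mathbf{P}$, and evaluating \eqref{eq:RPR} at $(x,u,-P^{1/2}Rx)$ gives
\[
V(Rx)\le V(x)+\rho\,q^\top Mq .
\]
At a reset $q^\top Mq\le0$, so $V$ does not increase. Integrating \eqref{eq:diss} between resets, starting from $x(0)=0$, we find that every solution of \eqref{eq:reset} satisfies
\begin{equation}\label{eq:hard}
\int_0^T s(u,y)\,dt\ge V(x(T))\ge0,\qquad 0<T<\infty .
\end{equation}
In particular, the certificate with $\Pi=\Pi(-1,0,r)$ from Lemma~\ref{lem:exist} gives $\|y\|_T\le r\|u\|_T$. Thus $\mathcal{R}$ is bounded, and for $u\in\mathcal{L}_2^n$ the integral in \eqref{eq:hard} converges to a nonnegative limit as $T\to\infty$. By \eqref{eq:link}, $\pi\ge0$ on both $\SG_e(\mathcal{R})$ and $\SG(\mathcal{R})$. Since $\pi(z)<0$, neither set contains $z$. \hfill$\square$

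\end{document}
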